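\documentclass[12pt,reqno,oneside]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\VC}{\operatorname{VCdim}}
\newcommand{\Es}{\mathbb E^{\mathrm{seq}}}
\newcommand{\nor}{\operatorname{nor}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\res}{\mathbin{\upharpoonright}}
\DeclareMathOperator*{\Av}{Av}

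\title[Defeating Every Proper Learner on Every Sample]
{A Borel Concept Class of VC Dimension One Can Defeat Every Proper Learner on Every Sample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 68Q32, 03E35; Secondary 28A05, 03E17}
\keywords{PAC learning, VC dimension, outer measure, sequential sampling, creature forcing}

\begin{document}

\begin{abstract}
Finite Vapnik--Chervonenkis (VC) dimension implies learnability for sufficiently regular concept classes. The regularity is usually viewed as a device for assigning probabilities to the events in the proof. We show that without it learning can fail with certainty. It is consistent with ZFC that there are a set of reals $Y$ and a class of Borel subsets of $Y$, of VC dimension one, such that every proper learning rule has, for some target and some Borel probability measure, true risk one on \emph{every} sample of every size. No outer probability occurs in this statement. The class is the trace of a class of $F_\sigma$ subsets of $[0,1]$, also of VC dimension one. On that class improper rules do no better than guessing, even if nonmeasurable risks are evaluated one example at a time, a convention under which holdout validation is always sound. When the continuum is at most $\aleph_2$, we also prove a dichotomy. Either a Borel VC class is properly and agnostically learnable under this convention, or every proper rule has risk bounded away from zero on all samples from some set of outer measure one.
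\end{abstract}

\maketitle

\section{Introduction}

By the fundamental theorem of statistical learning, a concept class is learnable exactly when its Vapnik--Chervonenkis (VC) dimension is finite. The version of Blumer, Ehrenfeucht, Haussler, and Warmuth \cite{BEHW} has a regularity hypothesis, called well-behavedness; see \cite{KrappWirth,Gupta} for recent studies of such hypotheses. Without one, a consistent learning rule need not be probably approximately correct (PAC). This was shown under the Continuum Hypothesis (CH) in \cite{BEHW}, following \cite{DurstDudley}, and in ZFC by Campos, Fernandes, and Rodrigues \cite{CFR}. The latter construct a Borel class of VC dimension one, a consistent rule, and a set $Y$ of outer measure one such that the rule has risk one on all samples from $Y$.

These examples defeat a single rule, and \cite{CFR} points out that another rule might succeed. Pestov \cite{Pestov} proved that under Martin's Axiom some rule always does, and asked how much of this survives in ZFC.

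A more basic question lies behind his. For a nonmeasurable risk, the PAC condition is stated with outer probability, and that convention can be very pessimistic. Sierpi\'nski \cite{Sierpinski} found a subset of the square that has outer measure one and meets every line in at most two points. Outer probability charges the learner in full for this event, although it has conditional probability zero whatever the first example is. A class might therefore be non-PAC only because of the convention. One would like to know whether finite VC dimension guarantees that samples carry enough information to learn.

In this paper, we show that it need not. Below, $r_{C,\mu,n}$ is the true risk and $\Es_{\mu,n}$ is the \emph{sequential expectation}, obtained by taking upper integrals one example at a time. It is never larger than the outer expectation, and it gives Sierpi\'nski's set the value zero.

\begin{theorem}\label{thm:main}
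It is consistent with ZFC and $\mathfrak c=\aleph_2$ that there are a set $Y\subseteq[0,1]$ and a class $\cC$ of $F_\sigma$ subsets of $[0,1]$, of VC dimension one, with the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every proper learning rule there are $C\in\cC$ and a Borel probability measure $\mu$ with $\mu^*(Y)=1$ such that
\[
 r_{C,\mu,n}(s)=1\qquad\text{for all $n\ge1$ and all $s\in Y^n$.}
\]
\item For every learning rule, proper or not, every $n\ge1$, and every $\varepsilon>0$, there are $C\in\cC$ and a Borel probability measure $\mu$ with $\mu^*(Y)=1$ such that
\[
 \Es_{\mu,n}\bigl(\one_{Y^n}\,r_{C,\mu,n}\bigr)\ge\tfrac12-\varepsilon.
\]
\end{enumerate}
\end{theorem}

The set $Y$ does not depend on the rule. We can therefore take it as the domain, and outer measure disappears from the statement.

\begin{corollary}\label{cor:sure}
It is consistent with ZFC that there is a Borel concept class of VC dimension one on a subspace of $[0,1]$ such that every proper learning rule has, for some target and some Borel probability measure, true risk one on every sample of every size.
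\end{corollary}

Here the risk is a constant function. No convention about nonmeasurable events can repair this failure, and neither can a sample size that depends on the target and the distribution. The mere failure of PAC learnability, which already shows that Pestov's theorem is not provable in ZFC, is a much weaker consequence.

Our second theorem shows that, if the continuum is at most $\aleph_2$, failure on all samples from a set of outer measure one is the only obstruction to proper learning in the sequential sense. It also shows that the two most familiar models of $\neg$CH cannot give Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:dichotomy}
Assume $\mathfrak c\le\aleph_2$. Let $\cC$ be a Borel concept class on a separable metric space, with $1\le d=\VC(\cC)<\infty$. Exactly one of the following holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item There is a proper rule whose excess risk has sequential expectation $O(\sqrt{d\log n/n})$, uniformly over all distributions of labeled examples.
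\item For every proper rule there are $C\in\cC$, a Borel probability measure $\mu$, a set $Y$ with $\mu^*(Y)=1$, and $\varepsilon>0$ such that $r_{C,\mu,n}\ge\varepsilon$ on $Y^n$ for every $n$.
\end{enumerate}
Alternative \textup{(a)} holds for all such classes on $[0,1]$ under CH, and also after adding $\aleph_2$ Cohen reals or $\aleph_2$ random reals to a model of CH.
\end{theorem}

Independence from ZFC is known for other learning problems, such as estimating the maximum \cite{BHMSY} and deterministic proper learning from positive examples \cite{BMM}. Those results use finitely or countably supported distributions, for which ordinary binary classification is governed by the VC dimension in ZFC. Our construction needs atomless measures and a forcing notion designed for the purpose.

\section{Preliminaries}

A \emph{domain} is a separable metric space $X$, and $\cB(X)$ is its Borel $\sigma$-algebra. All measures are Borel probability measures. A \emph{Borel concept class} is a family $\cC\subseteq\cB(X)$. It \emph{shatters} a finite set $F$ if every subset of $F$ has the form $C\cap F$ with $C\in\cC$, and $\VC(\cC)$ is the supremum of the sizes of the shattered sets \cite{VC}.

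For $Y\subseteq X$, a \emph{hull} of $Y$ is a Borel set $G\supseteq Y$ whose measure is the outer measure $\mu^*(Y)$. As in \cite{CFR}, we use the fact that if $\mu^*(Y)>0$, then conditioning $\mu$ on a hull gives $Y$ outer measure one. If $\mu^*(Y)=1$, then $\mu_Y(B\cap Y)=\mu(B)$ defines a Borel probability measure on the domain $Y$.

\begin{definition}
A \emph{learning rule} is a sequence of arbitrary maps
\[
 L_n:(X\times\{0,1\})^n\longrightarrow\cB(X)\qquad(n\ge1).
\]
It is \emph{proper} for $\cC$ if all its values are in $\cC$. For $C\in\cC$ and $s=(x_1,\dots,x_n)$, put $S_C(s)=((x_t,\one_C(x_t)))_{t\le n}$. The \emph{true risk} is
\[
 r_{C,\mu,n}(s)=\mu\bigl(L_n(S_C(s))\mathbin\triangle C\bigr).
\]
For a measure $P$ on $X\times\{0,1\}$, put $\operatorname{er}_P(H)=P\{(x,y):\one_H(x)\ne y\}$. The \emph{excess risk} of a proper rule at a labeled sample $\sigma$ is $\operatorname{er}_P(L_n(\sigma))-\inf_{C\in\cC}\operatorname{er}_P(C)$.
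\end{definition}

A rule is \emph{PAC} if, for each $\varepsilon>0$, the outer probability $(\mu^{\otimes n})^*\{r_{C,\mu,n}>\varepsilon\}$ tends to zero uniformly in $C$ and $\mu$.

For a bounded function $f\ge0$, the upper integral $\int^*f\,d\mu$ is the least integral of a Borel majorant of $f$. The next definition is in the spirit of the upper expectations of game-theoretic probability \cite{ShaferVovk}.

\begin{definition}
The \emph{sequential expectation} of a bounded $f:X^n\to[0,\infty)$ is
\[
 \Es_{\mu,n}f=\int^*\!\cdots\int^*f(x_1,\dots,x_n)\,d\mu(x_n)\cdots d\mu(x_1).
\]
\end{definition}

Each inner integral treats the earlier examples as fixed. Hypotheses computed from those examples, however irregularly, can thus be validated on later ones.

\begin{lemma}\label{lem:seq}
The sequential expectation has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item It is monotone, subadditive, and positively homogeneous, and $\Es_{\mu,n}f\le\int^*f\,d\mu^{\otimes n}$.
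\item If the $f_j$ are uniformly bounded, then $\Es_{\mu,n}\liminf_jf_j\le\liminf_j\Es_{\mu,n}f_j$.
\item If a Borel map $T$ sends $\pi$ to $\mu$, then $\Es_{\pi,n}(f\circ T^{\times n})\le\Es_{\mu,n}f$.
\item If $\mu^*(Y)=1$, then $\Es_{\mu,n}\one_{Y^n}=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $n=1$, each statement follows by passing to Borel majorants, with Fatou's lemma in (ii). For larger $n$, apply this case to the innermost integral and use induction and monotonicity. The last inequality in (i) is Tonelli's theorem applied to a Borel majorant of $f$.
\end{proof}

Our forcing terminology follows \cite{Jech}, and $q\le p$ means that $q$ is stronger. ``Almost all $k$'' means all but finitely many $k$.

\section{Proof of Theorem~\ref{thm:main}}

The bad rule of \cite{CFR} returns members of an increasing chain of null sets. A better rule escapes by trying the top of the chain first. We replace the chain by a tree with $\aleph_2$ tops, whose measures all live on one set $Y$ of size $\aleph_1$. There are then too few samples from $Y$ to name all the tops.

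The difficulty is to realize such a tree by Borel sets and Borel measures. The usual forcings for making prescribed sets relatively Borel add Cohen reals, and these make the ground-model reals null. We use creature forcing instead \cite{RS99}. The halving argument in Lemma~\ref{lem:fusion} is adapted from Kellner and Shelah \cite[Section~3]{KS}. The idea of preserving outer measure by putting measures on conditions appears in \cite{RS06}. All the properties we need are proved below.

\subsection{The concept class}

Starting from $M_0=1$, define integers and finite sets $I_k,R_k$ by
\begin{gather*}
 m_k=4^{M_k+k},\qquad D_k=2^{km_k},\qquad N_k=m_k^{\,3^{D_k}},\\
 |I_k|=N_k^3,\qquad |R_k|=N_k^7,\qquad M_{k+1}=M_k|R_k|^{N_k|I_k|}.
\end{gather*}
Note that $m_k\ge4$, that $m_k\ge(k+1)^2M_k$, and that $\sum_k1/N_k<\infty$. Let
\[
 X=\prod_{k<\omega}(I_k\times R_k),
\]
and let $\lambda$ be the product of the uniform measures. We identify $X$ homeomorphically with the Cantor set in $[0,1]$. The $k$th coordinate of $z\in X$ is written $(i_k(z),j_k(z))$.

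Let $J\subseteq\omega$ and let $\psi=(\psi_k)_{k\in J}$ be a sequence of functions $\psi_k:I_k\to R_k$. We write $\psi\cdot z$ for the point obtained from $z$ by replacing $j_k(z)$ with $\psi_k(i_k(z))$ for every $k\in J$.

We shall add sequences $g_b=(g_{b,k})_{k<\omega}$ of this kind, for $b<\omega_2$. The concepts are
\[
 C_b=\{z\in X:j_k(z)=g_{b,k}(i_k(z))\text{ for almost all }k\}.
\]
Let $\mu_b^\ell$ be the image of $\lambda$ under $z\mapsto(g_{b,k})_{k\ge\ell}\cdot z$. Each $C_b$ is an $F_\sigma$ set, is invariant under changes of finitely many coordinates, and satisfies $\lambda(C_b)=0$ and $\mu_b^\ell(C_b)=1$.

\begin{proposition}\label{prop:model}
Assume CH. There is a cardinal-preserving forcing extension with $\mathfrak c=\aleph_2$ that contains a family $\langle g_b:b<\omega_2\rangle$ with the following properties, where $Y$ is the set of ground-model points of $X$.
\begin{enumerate}[label=\textup{(\roman*)}]
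\item For distinct $a,b,e$, either $C_a\cap C_b\subseteq C_e$ or $C_a\cap C_e\subseteq C_b$.
\item $g_b\cdot z\in Y$ for all $b<\omega_2$ and $z\in Y$.
\item $\lambda^*(Y)=1$.
\item For every sequence of Borel functions $f_\ell:X\to[0,1]$ in the extension, all but at most $\aleph_1$ many $b$ satisfy
\[
 \limsup_{\ell\to\infty}\Bigl(\int f_\ell\,d\mu_b^\ell-\int f_\ell\,d\lambda\Bigr)\le0.
\]
\end{enumerate}
\end{proposition}

\subsection{The forcing}

We work in a model of CH. Let $A\subseteq\omega_2$ be countable, and let $c$ be a nonempty set of functions $h:A\times I_k\to R_k$. We write $h_a\subseteq I_k\times R_k$ for the graph of $h(a,\cdot)$. An entry $(a,i)$ is \emph{free} if two members of $c$ differ there, and \emph{fixed} otherwise. Let $u(c)$ be the set of $a\in A$ that have a free entry.

We call $c$ a \emph{$k$-creature on $A$} if $|u(c)|\le N_k$. Its \emph{cube} $Q(c)$ is the set of all functions that agree with the members of $c$ on the fixed entries. We say that $c$ is a cube if $c=Q(c)$. The \emph{size} $\|c\|$ is the maximum of the four numbers
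\[
 m_k,\qquad |u(c)|,\qquad
 \#\{\text{fixed entries in }u(c)\times I_k\},\qquad |Q(c)|/|c|.
\]
The \emph{weight} is $w(c)=\log_3\log_{m_k}\|c\|$. Thus cubing the size adds one to the weight. We shall often use the following observation: a subset of a cube $Q$ with density greater than $1/|R_k|$ has the same free entries as $Q$.

\begin{definition}
A condition in $\PP$ is a tuple $p=(A,(c_k,d_k)_{k<\omega})$, where $A\subseteq\omega_2$ is countable, $c_k$ is a $k$-creature on $A$, and $d_k\in[0,D_k]$, subject to the following requirements.
\begin{enumerate}[label=\textup{(C\arabic*)}]
\item The numbers $\nor_k(p)=m_k^{-1}\log_2(d_k-w(c_k))$ tend to infinity. We put $\nor_k(p)=-\infty$ if $d_k\le w(c_k)$.
\item Every $a\in A$ belongs to $u(c_k)$ for almost all $k$.
\item For distinct $a,b,e\in A$, one of the two inclusions
\[
 h_a\cap h_b\subseteq h_e,\qquad h_a\cap h_e\subseteq h_b
\]
holds for almost all $k$ and all $h\in c_k$. The choice of inclusion does not depend on $k$ or $h$.
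\end{enumerate}
We call $A$ the \emph{support} and the $d_k$ the \emph{caps}. We put $q\le p$ if $A^q\supseteq A^p$, every member of every $c_k^q$ restricts to a member of $c_k^p$, and, for almost all $k$, both $u(c_k^q)\supseteq u(c_k^p)$ and $d_k^q\le d_k^p$.
\end{definition}

The empty support with the caps $D_k$ gives the weakest condition. By (C1), $\|c_k\|^3\le N_k$ for almost all $k$. Moreover, (C1) is preserved if we keep the caps and replace the $c_k$ by creatures whose size is at most $\|c_k\|^3$ for almost all $k$. Requirement (C3) for a given triple is preserved when the creatures shrink.

\begin{lemma}\label{lem:basic}
Let $p\in\PP$ and $b<\omega_2$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item There is $q\le p$ with $b\in A^q$.
\item If $b\in A^p$ and $z\in X$, there is $q\le p$ such that the entry $(b,i_k(z))$ is fixed in $c_k^q$ for every $k$.
\item $\PP$ has the $\aleph_2$-chain condition.
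\end{enumerate}
\end{lemma}

\begin{proof}
In each construction we keep the caps and describe the new creatures for large $k$. At the finitely many other levels, we take a singleton whose member extends a member of each given creature.

Call a member $h$ of a cube $Q$ \emph{plain} if $h(a,i)\ne h(a',i)$ whenever $a,a'\in u(Q)$ are distinct and at least one of the entries $(a,i),(a',i)$ is free in $Q$.

\begin{claim}
Suppose that $m_k\le s$ and $s^3\le N_k$. Let $Q$ be a cube of size at most $2s$, and let $c\subseteq Q$ have density at least $s^{-2}$. Then the plain members of $c$ form a creature with cube $Q$ and size at most $s^3$.
\end{claim}

Indeed, $|u(Q)|^2\le4s^2\le N_k$. So the members of $Q$ that are not plain have density at most $N_k|I_k|/|R_k|=N_k^{-3}$. The plain members of $c$ therefore have density at least $s^{-2}-N_k^{-3}\ge s^{-3}>1/|R_k|$, which proves the claim. We use it with $s=\|c_k\|$.

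(i) Suppose $b\notin A^p$. Extend the members of $c_k$ to $\{b\}\times I_k$ in all possible ways, and keep the plain functions. The claim gives (C1) and (C2). For each $a\in A^p$ and almost all $k$, all the functions kept satisfy $h_a\cap h_b=\varnothing$. This gives (C3) for the triples containing $b$.

(ii) If $(b,i_k(z))$ is free, keep the members of $c_k$ that take the most frequent value there. Their density in the corresponding subcube is at least the density of $c_k$ in $Q(c_k)$. Hence no other entry becomes fixed, and the size grows by at most one. Since $\|c_k\|+1<|I_k|$, the set $u(c_k)$ is unchanged.

(iii) By CH and the $\Delta$-system lemma, any $\aleph_2$ conditions include two, $p$ and $p^*$, with supports $A$ and $A^*$, such that some bijection $\theta:A^*\to A$ fixes $A\cap A^*$ pointwise and carries $p^*$ to $p$. In particular, they have the same caps. Consider
\[
 c=\{h\cup h^*:h\in c_k,\ h^*\in c_k^*,\ h\text{ and }h^*\text{ agree on }(A\cap A^*)\times I_k\},
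\]
and let $Q$ be the cube obtained in the same way from $Q(c_k)$ and $Q(c_k^*)$. Its size is at most $2s$. Partition $Q(c_k)$ into fibers according to the restriction to $(A\cap A^*)\times I_k$. The density of $c$ in $Q$ is the mean square of the densities of $c_k$ in these fibers, so it is at least $s^{-2}$. Keep the plain members of $c$. By the claim, we obtain a common extension of $p$ and $p^*$, provided that (C3) holds.

For $a\in u(Q)$, let $\rho_a$ be the part of the graph $h_a$ given by the fixed entries. It does not depend on $h\in Q$. If $h$ is plain, then $h_a\cap h_b=\rho_a\cap\rho_b$ for distinct $a,b\in u(Q)$. Consequently, for distinct $a,b,e\in u(Q)$,
\begin{equation}\label{eq:cores}
 h_a\cap h_b\subseteq h_e\quad\Longleftrightarrow\quad\rho_a\cap\rho_b\subseteq\rho_e.
\end{equation}
Put $\bar a=a$ for $a\in A$ and $\bar a=\theta(a)$ for $a\in A^*$. Then $\rho_a=\rho_{\bar a}$. Fix distinct $a,b,e\in A\cup A^*$. If $\bar a,\bar b,\bar e$ are distinct, then \eqref{eq:cores} transfers the inclusion that $p$ provides for them to $a,b,e$. If $\bar e\in\{\bar a,\bar b\}$, the first inclusion in (C3) holds by \eqref{eq:cores}. If $\bar a=\bar b$, the second one does.
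\end{proof}

Put $\pos_\ell(p)=\prod_{k<\ell}c_k$, so that $|\pos_\ell(p)|\le M_\ell$. For $\eta\in\pos_\ell(p)$, let $p\wedge\eta$ be the condition obtained by replacing $c_k$ with $\{\eta_k\}$ for $k<\ell$. For fixed $\ell$, these conditions are predense below $p$. Put $[p]=\prod_kc_k$, and give it the product of the uniform measures.

\begin{lemma}\label{lem:fusion}
Let $p\in\PP$, and let $\cU_n\subseteq\PP$ be dense and open for $n<\omega$. There is $q\le p$ such that, for every $n$, the conditions of the form $q\wedge\eta$ that belong to $\cU_n$ are predense below $q$.
\end{lemma}

\begin{proof}
We build a decreasing sequence of conditions in stages $\ell=0,1,\dots$, starting from $p$. From stage $\ell$ on, the levels below $\ell$ change only by receiving fixed values on new elements of the support. We may therefore identify the sets $\pos_\ell$ of all conditions from then on. Stage $\ell$ has one step for each pair $(\eta,n)$ with $\eta\in\pos_\ell$ and $n\le\ell$.

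At such a step, let $p'=(A,(c_k,d_k)_k)$ be the current condition, and put
\[
 e_k=\min\bigl\{d_k,\tfrac12(d_k+w(c_k))\bigr\}.
\]
A \emph{witness} is a condition $v\le p'\wedge\eta$ in $\cU_n$ whose creatures below $\ell$ are singletons and which satisfies
\[
 u(c_k^v)\supseteq u(c_k)\quad\text{and}\quad w(c_k^v)\le e_k
 \qquad\text{for every }k\ge\ell.
\]
If there is no witness, the next condition $p''$ is $p'$ with the caps lowered to $e_k$ for $k\ge\ell$.

If there is a witness $v$, choose $K\ge\ell$ such that $d_k^v\le d_k$ and $\nor_k(v)\ge\ell$ for $k\ge K$. Let $p''$ have support $A^v$. At levels $k\ge\ell$, its creatures are those of $v$. At levels $k<\ell$, extend every member of $c_k$ by the values that $v$ prescribes on $A^v\setminus A$. Use the caps $d_k$ for $k<K$ and $d_k^v$ for $k\ge K$. Then $p''$ is a condition and $p''\wedge\eta\le v$, so $p''\wedge\eta\in\cU_n$.

In both cases $p''\le p'$, and at no level does the set $u$ shrink or the cap increase. Since $d_k-e_k=\frac12(d_k-w(c_k))$ whenever $d_k>w(c_k)$, we also have
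\begin{equation}\label{eq:norm}
 \nor_k(p'')\ge\min\{\nor_k(p')-1/m_k,\ \ell\}\qquad(k\ge\ell).
\end{equation}

Let $q$ be the limit of the sequence. Its support is the union of the supports. Its level $k$ is the one present after stage $k$, together with the fixed values added later. Requirements (C2) and (C3) pass to $q$. For (C1), fix $T$, and let $p_T$ be the condition at the start of stage $T$. Stages $0,\dots,k$ have at most $(k+1)^2M_k\le m_k$ steps in total. Hence \eqref{eq:norm} gives
\[
 \nor_k(q)\ge\min\{\nor_k(p_T),T\}-1\qquad(k\ge T).
\]
Thus $\nor_k(q)\to\infty$, and $q$ is a condition below the whole sequence.

Finally, fix $n$ and $v\le q$. Strengthening $v$, assume that $v\in\cU_n$. Choose $\ell\ge n$ such that
\[
 u(c_k^v)\supseteq u(c_k^q)\quad\text{and}\quad w(c_k^v)\le d_k^v\le d_k^q
 \qquad\text{for every }k\ge\ell.
\]
Shrink the creatures of $v$ below $\ell$ to singletons, so that $v\le q\wedge\eta$ for some $\eta\in\pos_\ell(q)$. Suppose that step $(\eta,n)$ of stage $\ell$ had no witness. Then $d_k^q\le e_k$ for all $k\ge\ell$, so $v$ is a witness for that step, a contradiction. Hence the step had a witness, and $q\wedge\eta\in\cU_n$.
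\end{proof}

The next lemma lets us find conditions by estimating probabilities.

\begin{lemma}\label{lem:positive}
If $E\subseteq[p]$ is a Borel set of positive measure, there is $q\le p$ with the same support such that $[q]\subseteq E$.
\end{lemma}

\begin{proof}
We may assume that $E$ is closed. Let $\alpha>0$ be its measure, and put $\varepsilon_k=\alpha2^{-k-2}$. Fix $n$, and let $E_n\subseteq\pos_n(p)$ be the set of initial segments of members of $E$. Its density is at least $\alpha$.

Proceed downward from $k=n-1$. Given $E_{k+1}\subseteq\pos_k(p)\times c_k$, partition $c_k$ according to the section $\{\eta:(\eta,h)\in E_{k+1}\}$ of its member $h$. There are at most $2^{M_k}$ classes. Those of density less than $\varepsilon_k2^{-M_k}$ have total density at most $\varepsilon_k$. So some class $c_k^n$ has density at least $\varepsilon_k2^{-M_k}$ and has a section $E_k$ whose density is at least that of $E_{k+1}$ minus $\varepsilon_k$. Note that $E_k\times c_k^n\subseteq E_{k+1}$. As $\sum_k\varepsilon_k<\alpha$, the set $E_0$ is nonempty, and hence $\prod_{k<n}c_k^n\subseteq E_n$.

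Pass to a subsequence of $n$ along which each $c_k^n$ is eventually a constant $c_k'$. Since $E$ is closed, $\prod_kc_k'\subseteq E$. For almost all $k$ we have $\varepsilon_k2^{-M_k}\ge1/m_k$, so $c_k'$ has the same cube as $c_k$ and size at most $\|c_k\|^2$. These creatures, with the caps of $p$, form the required condition.
\end{proof}

\subsection{The generic family}

Let $G\subseteq\PP$ be generic. For each $b$ and $k$, some condition in $G$ has $b$ in its support and has a singleton $\{h\}$ at level $k$. Put $g_{b,k}=h(b,\cdot)$. Write $g\res A$ for the sequence whose $k$th term is the function $(a,i)\mapsto g_{a,k}(i)$ on $A\times I_k$. If $p\in G$, then $g\res A^p\in[p]$, and $p\wedge\eta\in G$ for every initial segment $\eta$ of $g\res A^p$. Inclusion between Borel sets is absolute, so the condition $q$ in Lemma~\ref{lem:positive} forces $g\res A^p\in E$.

Say that $q$ \emph{reads} a name $\dot t$ for a real if there is a ground-model Borel map $\Theta$ on $[q]$ such that $q\Vdash\dot t=\Theta(g\res A^q)$. Such conditions are dense. To see this, apply Lemma~\ref{lem:fusion} to the sets of conditions deciding the digits of $\dot t$, and compute each digit from the first initial segment $\eta$ for which $q\wedge\eta$ decides it.

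\begin{proof}[Proof of Proposition~\ref{prop:model}]
By Lemma~\ref{lem:fusion}, every countable set of ordinals in the extension is contained in a countable ground-model set. So $\aleph_1$ is preserved, and Lemma~\ref{lem:basic}(iii) preserves the larger cardinals. Every real has the form $\Theta(g\res A)$. There are only $\aleph_2$ such pairs $(A,\Theta)$, so $\mathfrak c\le\aleph_2$.

Property (i) follows from (C3) and Lemma~\ref{lem:basic}(i). Property (ii) follows from Lemma~\ref{lem:basic}(ii), since the condition obtained there determines $g_b\cdot z$.

For (iii), suppose that $p$ forces that $\dot U\supseteq Y$ is open and $\lambda(\dot U)<1$. We may assume that $p$ reads a code for $\dot U$. This gives a Borel family $(U_\gamma)_{\gamma\in[p]}$ of open sets with $p\Vdash\dot U=U_{g\res A^p}$. Replace every $U_\gamma$ of measure one by the empty set. By Fubini's theorem in the ground model, there is $z\in X$ such that $\{\gamma:z\notin U_\gamma\}$ has positive measure. By Lemma~\ref{lem:positive}, some $q\le p$ forces $z\notin\dot U$, a contradiction.

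For (iv), we may assume that each $f_\ell$ is lower semicontinuous. Indeed, $f_\ell$ has a lower semicontinuous majorant with values in $[0,1]$ whose $\lambda$-integral exceeds that of $f_\ell$ by at most $2^{-\ell}$. For $k\ge\ell$, let $\mu_b^{\ell,k}$ be the image of $\lambda$ under $z\mapsto(g_{b,j})_{\ell\le j<k}\cdot z$, and put
\[
 \Delta_{\ell,k}=\int f_\ell\,d\mu_b^{\ell,k+1}-\int f_\ell\,d\mu_b^{\ell,k}.
\]
We have $\mu_b^{\ell,\ell}=\lambda$, and $\mu_b^{\ell,k}\to\mu_b^\ell$ weakly as $k\to\infty$. By lower semicontinuity,
\[
 \int f_\ell\,d\mu_b^\ell-\int f_\ell\,d\lambda
 \le\liminf_{K\to\infty}\sum_{\ell\le k<K}\Delta_{\ell,k}.
\]
It therefore suffices to prove that all but at most $\aleph_1$ many $b$ satisfy
\begin{equation}\label{eq:increments}
 \max_{\ell\le k}\Delta_{\ell,k}\le2/N_k\qquad\text{for almost all }k.
\end{equation}

Let $t(\ell,\tau)\in[0,1]$ be the $\lambda$-average of $f_\ell$ over the cylinder given by the finite sequence $\tau$. For $x\in I_k\times R_k$, let $F(x)$ be the mean of $t(\ell,\tau^\frown x)$, where $\tau$ consists of the first $k$ coordinates of a $\mu_b^{\ell,k}$-random point. Then
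\begin{equation}\label{eq:delta}
 \Delta_{\ell,k}=\Av_{i\in I_k}F(i,g_{b,k}(i))-\Av_{x\in I_k\times R_k}F(x),
\end{equation}
where $\Av$ denotes the uniform average. For given $\ell$ and $k$, the function $F$ depends only on the countable table $t$ and on $(g_{b,j})_{j<k}$. We use \eqref{eq:delta} to define $\Delta_{\ell,k}$ for an arbitrary table with entries in $[0,1]$ and an arbitrary sequence in place of $g_b$.

Return to the ground model, and take a name $\dot t$ for the table. Choose a maximal antichain of conditions that read $\dot t$. The union $Z$ of their supports has size at most $\aleph_1$. Fix $b\notin Z$. Every condition has an extension $q=(A,(c_k,d_k)_k)$ with $b\in A$ that lies below a member $p$ of the antichain. Let $\Theta$ be the map by which $p$ reads $\dot t$, extended by the zero table outside $[p]$. For $\gamma\in[q]$, compute $\Delta_{\ell,k}$ from the table $\Theta(\gamma\res A^p)$ and the $b$th component of $\gamma$.

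Take $k$ so large that $b\in u(c_k)$ and $\|c_k\|\le N_k$. Fix $\ell\le k$ and all $\gamma_j$ with $j\ne k$. First let $h=\gamma_k$ be uniform on the whole cube $Q(c_k)$, and condition on its entries outside $\{b\}\times I_k$. Since $b\notin A^p$, this determines the table and hence $F$. The values $h(b,i)$ are independent, and all but at most $N_k$ of them are uniform on $R_k$. So the mean of $\Delta_{\ell,k}$ is at most $N_k/|I_k|\le1/N_k$. By Hoeffding's inequality,
\[
 \Pr(\Delta_{\ell,k}>2/N_k)\le\exp(-2|I_k|/N_k^2)=e^{-2N_k}.
\]
When $h$ is uniform on $c_k$ instead, this probability is at most $N_ke^{-2N_k}$. The series $\sum_k(k+1)N_ke^{-2N_k}$ converges, so \eqref{eq:increments} holds on a Borel subset of $[q]$ of measure one. By Lemma~\ref{lem:positive}, an extension of $q$ forces \eqref{eq:increments}. This proves (iv).

Finally, $\mu_b^\ell(C_a)$ does not depend on $\ell$, because $C_a$ is invariant under finite changes. Applying (iv) with $f_\ell=\one_{C_a}$, we obtain, for every $a$,
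\begin{equation}\label{eq:null}
 \mu_b^0(C_a)=0\qquad\text{for all but at most $\aleph_1$ many }b.
\end{equation}
In particular, there are $\aleph_2$ distinct sets $C_b$, and so $\mathfrak c=\aleph_2$.
\end{proof}

\subsection{The lower bounds}

The remaining argument uses only Proposition~\ref{prop:model} and its consequence \eqref{eq:null}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work in the extension, and put $\cC=\{C_b:b<\omega_2\}$. The set $Y$ has size $\aleph_1$ and is closed under finite changes. All our measures are carried by $X$, so we may assume that the outputs of a rule are subsets of $X$.

Suppose that $\cC$ shatters $\{z,z'\}$. Choose $C_a$, $C_b$, and $C_e$ with the traces $\{z,z'\}$, $\{z\}$, and $\{z'\}$, respectively. Then both inclusions in Proposition~\ref{prop:model}(i) fail, a contradiction. Since $\cC$ has more than one member, $\VC(\cC)=1$.

(i) There are only $\aleph_1$ labeled samples from $Y$, so a proper rule returns at most $\aleph_1$ concepts on them. By \eqref{eq:null}, there is $b$ such that all these concepts are null for $\mu=\mu_b^0$. Since $\mu(C_b)=1$, the risk for the target $C_b$ is one on every sample from $Y$. If $B\supseteq Y$ is Borel, then $\{z:g_b\cdot z\in B\}$ is a Borel set containing $Y$, by Proposition~\ref{prop:model}(ii). It has $\lambda$-measure one by Proposition~\ref{prop:model}(iii). Thus $\mu^*(Y)=1$.

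(ii) Fix $L_n$ and $0<\varepsilon<1$. Choose $K$ such that $n\sum_{k\ge K}|I_k|^{-1}\le\varepsilon$. For $\ell\ge K$, let $\Phi_\ell$ be the finite set of all $\varphi=(\varphi_k)_{K\le k<\ell}$ with $\varphi_k:I_k\to R_k$.

For $e\in\{0,1\}^n$ and $\sigma\in(Y\times\{0,1\})^n$, let $\sigma^{e,\varphi}$ be obtained from $\sigma$ by applying $\varphi$ to the $t$th point whenever $e_t=1$, keeping all labels. Put
\[
 f_\ell^{e,\sigma}=\Av_{\varphi\in\Phi_\ell}\one_{L_n(\sigma^{e,\varphi})}.
\]
These are $\aleph_1$ sequences of Borel functions. Fix $b$ such that the inequality in Proposition~\ref{prop:model}(iv) holds for all of them. The target will be $C_b$.

Let $\pi$ be the product of the uniform measure on $\{0,1\}$ and $\lambda$. Put $W=\{0,1\}\times Y$, so that $\pi^*(W)=1$. Define $T_\varphi:\{0,1\}\times X\to X$ by
\[
 T_\varphi(0,z)=z,\qquad
 T_\varphi(1,z)=\varphi\cdot\bigl((g_{b,k})_{k\ge K}\cdot z\bigr).
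\]
The image of $\pi$ under $T_\varphi$ has the form $\mu_\varphi=\frac12\lambda+\frac12\nu_\varphi$, where
\[
 \nu_\varphi(C_b)=1\qquad\text{and}\qquad\Av_{\varphi\in\Phi_\ell}\nu_\varphi=\mu_b^\ell.
\]
Since $T_\varphi(W)\subseteq Y$, we have $\mu_\varphi^*(Y)=1$. Every Borel set $H$ satisfies
\begin{equation}\label{eq:risk}
 \mu_\varphi(H\mathbin\triangle C_b)=\tfrac12\bigl(1+\lambda(H)-\nu_\varphi(H)\bigr).
\end{equation}
Write $F_\varphi=\one_{Y^n}\,r_{C_b,\mu_\varphi,n}$.

\begin{claim}
For every $w\in W^n$,
\[
 \liminf_{\ell\to\infty}\ \Av_{\varphi\in\Phi_\ell}F_\varphi(T_\varphi^{\times n}w)\ge\frac{1-\varepsilon}2.
\]
\end{claim}

\begin{proof}[Proof of the claim]
Write $w=((e_t,z_t))_{t\le n}$, and let $\sigma=S_{C_b}(T_\varnothing^{\times n}w)$, where $\varnothing$ is the only member of $\Phi_K$. Finite changes do not affect labels, so $S_{C_b}(T_\varphi^{\times n}w)=\sigma^{e,\varphi}$. Put $H_\varphi=L_n(\sigma^{e,\varphi})$ and $f_\ell=f_\ell^{e,\sigma}$. For $\varphi\in\Phi_\ell$, the set $H_\varphi$ depends only on the values $\varphi_k(i_k(z_t))$.

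For all $z$ outside a Borel set of $\lambda$-measure at most $\varepsilon$, we have $i_k(z)\ne i_k(z_t)$ for all $k\ge K$ and $t\le n$. Fix such a $z$, and let $\varphi$ be uniform on $\Phi_\ell$. The point $T_\varphi(1,z)$ and the set $H_\varphi$ depend on disjoint collections of values of $\varphi$, so they are independent. Hence
\[
 \Av_\varphi\one_{H_\varphi}(T_\varphi(1,z))=\Av_\varphi f_\ell(T_\varphi(1,z)).
\]
Integrating over $z$ gives
\[
 \Av_\varphi\nu_\varphi(H_\varphi)\le\int f_\ell\,d\mu_b^\ell+\varepsilon.
\]
Also $\Av_\varphi\lambda(H_\varphi)=\int f_\ell\,d\lambda$. The claim now follows from \eqref{eq:risk} and the choice of $b$.
\end{proof}

By the claim and Lemma~\ref{lem:seq},
\[
 \frac{1-\varepsilon}2
 \le\Es_{\pi,n}\Bigl(\liminf_\ell\Av_{\varphi\in\Phi_\ell}F_\varphi\circ T_\varphi^{\times n}\Bigr)
 \le\liminf_\ell\Av_{\varphi\in\Phi_\ell}\Es_{\mu_\varphi,n}F_\varphi.
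\]
So some $\varphi$ satisfies $\Es_{\mu_\varphi,n}F_\varphi\ge\frac12-\varepsilon$, as required.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sure}]
Take the domain $Y$ and the class $\{C\cap Y:C\in\cC\}$. A proper rule for this class lifts to a proper rule for $\cC$: on samples from $Y$, return a concept with the prescribed trace, and on other samples return any concept. Let $C$ and $\mu$ be given by Theorem~\ref{thm:main}(i). For the target $C\cap Y$ and the measure $\mu_Y$, the original rule has risk one on every sample. In particular, the class has more than one member, so its VC dimension is exactly one.
\end{proof}

\section{Proof of Theorem~\ref{thm:dichotomy}}

We begin with a sufficient condition for alternative (a) that needs no hypothesis on the continuum. A subclass of $\cC$ is \emph{$\mu$-dense} if it is dense for the pseudometric $\mu(C\mathbin\triangle C')$. After an initial step, the learner below combines Pestov's choice of the first consistent concept \cite{Pestov} with the reduction from agnostic to realizable learning in \cite{HKLM}.

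\begin{lemma}\label{lem:lists}
Let $\cC$ be a Borel concept class on a domain $X$, with $1\le d=\VC(\cC)<\infty$. Suppose that there are nonempty subclasses $\cC_x$, for $x\in X$, each of size at most $\aleph_1$, such that $\bigcup_{x\in Y}\cC_x$ is $\mu$-dense whenever $\mu^*(Y)=1$. Then alternative \textup{(a)} of Theorem~\ref{thm:dichotomy} holds.
\end{lemma}

\begin{proof}
Use three consecutive blocks of $m=\lfloor n/3\rfloor$ examples. Let $\cD$ be the union of the classes $\cC_x$ over the points of the first block. Give it a well-order of type at most $\omega_1$ that depends only on that block. For each trace of $\cD$ on the points of the second block, select the first member of $\cD$ with that trace. By the Sauer--Shelah lemma, at most $(m+1)^d$ concepts are selected. Return one that makes the fewest mistakes on the third block.

Fix $P$ with marginal $\mu$ on $X$, and fix $0<\varepsilon<1$ with $m\ge2/\varepsilon^2$. Choose $C\in\cC$ whose error is within $\varepsilon$ of the infimum, and let
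\[
 Z=\{x:\mu(C\mathbin\triangle C')\ge\varepsilon\text{ for all }C'\in\cC_x\}.
\]
Then $\mu^*(Z)\le1-\varepsilon$. Otherwise a hull $G$ of $Z$ has $\mu(X\setminus G)<\varepsilon$, and the hypothesis, applied to $\mu$ conditioned on $G$, gives $x\in Z$ and $C'\in\cC_x$ with $\mu(C\mathbin\triangle C')<\varepsilon$.

Thus, outside a Borel set of first blocks of probability at most $e^{-\varepsilon m}$, some $C'\in\cD$ is within $\varepsilon$ of $C$. Fix such a block and such a $C'$. There are only countably many predecessors $D$ of $C'$, so the Vapnik--Chervonenkis inequality \cite[Theorem~2]{VC} applies to the sets $D\mathbin\triangle C'$. It says that their empirical frequencies on the second block are all within $\varepsilon$ of their measures, outside a Borel event of probability at most $4(2m+1)^de^{-\varepsilon^2m/8}$. Off that event, the concept selected for the trace of $C'$ is within $\varepsilon$ of $C'$.

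Now fix the first two blocks. By Hoeffding's inequality, the third block estimates the errors of all selected concepts to within $\varepsilon$, outside a Borel event of probability at most $2(m+1)^de^{-2\varepsilon^2m}$. If none of the three exceptions occurs, the excess risk is at most $5\varepsilon$. Applying Lemma~\ref{lem:seq}(i) to one block at a time, we bound its sequential expectation by
\[
 5\varepsilon+e^{-\varepsilon m}+4(2m+1)^de^{-\varepsilon^2m/8}+2(m+1)^de^{-2\varepsilon^2m}.
\]
Take $\varepsilon$ to be a sufficiently large constant multiple of $\sqrt{d\log n/n}$. If this is at least one, the required bound is trivial.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
The two alternatives exclude each other by Lemma~\ref{lem:seq}(iii) and (iv), applied to the map $x\mapsto(x,\one_C(x))$.

Suppose that a proper rule $L$ witnesses the failure of (b). Well-order the domain in type at most $\omega_2$. Let $\cC_x$ consist of the outputs of $L$ on the labeled samples whose points are all at most $x$. Then $|\cC_x|\le\aleph_1$. If $\mu^*(Y)=1$, every $C\in\cC$ is approximated arbitrarily well by outputs of $L$ on samples from $Y$. Each of these samples has a largest point, which belongs to $Y$. So Lemma~\ref{lem:lists} applies and gives (a).

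It remains to treat the three models, with domain $[0,1]$. Under CH, take $\cC_x=\cC$.

In the Cohen model, $\mathfrak c=\aleph_2$ and every set of size $\aleph_1$ is null for every atomless measure. Enumerate the points as $x_\xi$ and the concepts, possibly with repetitions, as $C_\xi$, for $\xi<\omega_2$. Choose $\cC_{x_\xi}$ of size at most $\aleph_1$ so that it contains every $C_\zeta$ with $\zeta\le\xi$ and realizes every trace of $\cC$ on every finite subset of $\{x_\zeta:\zeta\le\xi\}$. Let $\mu^*(Y)=1$. If $\mu$ is purely atomic, then $Y$ contains its atoms, so $\bigcup_{x\in Y}\cC_x$ is $\mu$-dense. Otherwise $|Y|=\aleph_2$, and this union is all of $\cC$.

In the random model, let $V^\alpha$ be the extension by the first $\alpha$ random reals, for $\alpha\le\omega_2$.

\begin{claim}
If $\mu^*([0,1]\cap V^\alpha)=1$, then $\mu\ll\nu$ for some measure $\nu$ coded in $V^\alpha$.
\end{claim}

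\begin{proof}[Proof of the claim]
Write $\mu=\mu_\rho$, where $(\mu_t)_{t\in[0,1]}$ is a Borel family coded in $V^\alpha$ and $\rho$ is random over $V^\alpha$. Put $\nu=\int\mu_t\,dt$. Let $S_t$ be the set of $x$ for which $\mu_t(J)/\nu(J)$ is unbounded over the dyadic intervals $J\ni x$, where a zero denominator counts as infinity. These sets form a Borel family. By the martingale proof of the Lebesgue decomposition, $\nu(S_t)=0$ and $S_t$ carries the part of $\mu_t$ that is singular to $\nu$.

Let $E$ be the Borel set of $x$ for which $\{t:x\in S_t\}$ has positive measure. By Fubini's theorem $\nu(E)=0$, and hence $\mu_\rho(E)=0$. Since $\rho$ is random, $S_\rho\setminus E$ has no point in $V^\alpha$, so it is $\mu$-null as well. Thus $\mu(S_\rho)=0$ and $\mu\ll\nu$.
\end{proof}

For each measure $\nu$, fix a countable $\nu$-dense subclass $\cD_\nu$ of $\cC$. It is also $\mu$-dense for every $\mu\ll\nu$. Let $\alpha(x)<\omega_2$ be least with $x\in V^{\alpha(x)}$, and let $\cC_x$ be the union of the $\cD_\nu$ with $\nu$ coded in $V^{\alpha(x)}$. That model satisfies CH, so $|\cC_x|\le\aleph_1$.

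Let $\mu^*(Y)=1$. If some countable $Y_0\subseteq Y$ has $\alpha[Y_0]$ cofinal in $\alpha[Y]$, then
\[
 \sup_{x\in Y_0}\mu^*([0,1]\cap V^{\alpha(x)})=1.
\]
Applying the claim to $\mu$ conditioned on hulls of these sets shows that $\bigcup_{x\in Y_0}\cC_x$ is $\mu$-dense. Otherwise, $\delta=\sup\alpha[Y]$ has uncountable cofinality. The claim gives $\mu\ll\nu$ with $\nu$ coded in $V^\delta$, and hence in $V^{\alpha(x)}$ for some $x\in Y$. Then $\cC_x$ is $\mu$-dense. So the hypothesis of Lemma~\ref{lem:lists} holds, and the proof is complete.
\end{proof}

\section{Conclusion}

The regularity hypothesis in the fundamental theorem does more than make bad-sample events measurable. By Corollary~\ref{cor:sure}, without it a Borel class of VC dimension one may contain, for each proper rule, a target on which that rule always errs completely. The proof uses only that the rule has at most $\aleph_1$ possible outputs. The conclusion therefore persists for learners that ask finitely many membership queries or return a list of $\aleph_1$ guesses.

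Several features of Theorem~\ref{thm:main} are unavoidable. It must be a consistency result, by Theorem~\ref{thm:dichotomy}, and the class must have at least $\aleph_2$ members, by Lemma~\ref{lem:lists}. In part (i), one cannot take $Y=[0,1]$, since a rule can use the first sample point to enumerate the class. In part (ii), the constant $\frac12$ is optimal, as the rule that predicts the first label everywhere shows. The measure in that part must depend on $n$, because universally consistent improper rules exist on $[0,1]$ \cite{Stone}.

We do not know whether the dichotomy in Theorem~\ref{thm:dichotomy} remains true without the assumption $\mathfrak c\le\aleph_2$.

\end{document}
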